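# A Three-armed Bandit with Simple Arms and No Computable Optimal Strategy

Claude

*Autonomous unpublished manuscript*

Discounted bandits with simple arms have been solved exactly when the arms are independent, and when two arms share one dichotomous parameter. We show that three arms sharing one such parameter admit no exact algorithmic solution. For every rational discount factor in $(0,1)$ there is an example, with prior $1/2$, finitely many outcomes and rational data, in which no optimal strategy is computable. One arm is uninformative, and the other two have equal rewards and differ only in the information they provide. The proof embeds a counter machine in the optimality equation.

## 1. Introduction

Few Bayesian bandit problems can be solved exactly, and several of those that can have *simple* arms. The observations from such an arm follow one of two known distributions, according to the value of an unknown parameter $\theta\in\{0,1\}$. If the arms have independent parameters, the index theorem of Gittins and Jones [5] applies, and Keener [8] used a lemma of Lorden [11] to express the index by a Spitzer series. If two arms share one parameter, it is optimal to compare the posterior probability with a threshold, which is again given by Spitzer series (Keener [7]; see Feldman [4] and Kelley [9] for finite horizons).

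The next case is three arms sharing one parameter. Models with several actions and two hypotheses arise in sequential design [3] and in pricing [6]. The state of knowledge is still a single number, and each arm still moves the log odds as a random walk, so one might expect a solution with a few more thresholds.

There is no such solution. Theorem 2 and its corollaries give one three-armed problem, specified by finitely many rational numbers, for which no computer program plays optimally, even a program written for that problem alone. Its optimal arm changes infinitely often as the posterior probability varies. The example can be chosen so that any optimal strategy for it, used as a subroutine, solves every finite discounted partially observed Markov decision problem with rational data. Two of the three arms have equal rewards, and the results concern exact optimality only.

Undecidability is known for general partially observed problems. Madani, Hanks and Condon [12] proved it for the comparison of the optimal value with a given number, by reduction from probabilistic automata. For such automata the number of states needed was reduced to 46 by Blondel and Canterini [2] and to seven by Rote [16]. These constructions use noncommuting transition matrices. Here there are two hidden states, the state never changes, and all Bayesian updates commute.

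Closer in form are the solvency games of Berger, Kapur, Schulman and Vazirani [1], in which the best control of a random walk need not be eventually constant, and the work of Piribauer and Baier [15], who encode linear recurrences in differences of action values. We encode a nonlinear recurrence. Three ideas are borrowed: the simulation of machines by piecewise linear networks (Siegelmann and Sontag [17]); the folding of a network into one unit with delays (as in [18], where the weights vary with time); and the use of recursively inseparable sets to exclude computable best responses (Nachbar and Zame [14]).

We now describe the model. Let $\theta$ be a Bernoulli variable and let $A(n)$ be the arm played at stage $n$. Given $\theta$ and the past, an observation from arm $j$ has distribution $P_j$ if $\theta=0$ and $Q_j$ if $\theta=1$. A *strategy* assigns an arm to each finite sequence of observations. It is optimal if it maximizes

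$$E\sum_{n=0}^\infty \beta^nR(\theta,A(n+1)),\qquad 0<\beta<1 .$$

An arm is *optimal at* $\pi$ if it attains the maximum in the dynamic programming equation when $P(\theta=1)=\pi$. A strategy is optimal if and only if, after every sequence of positive probability, it plays an arm that is optimal at the posterior probability.

Call the problem *rational* if the distributions have finite supports and the probabilities, rewards, prior and discount factor are rational. Truncation at horizon $n$ changes values by at most $\beta^n\max|R|/(1-\beta)$. Hence, in a rational problem, the optimal value and the value of starting with a given arm can be computed to any accuracy at every rational $\pi$. A strategy is *computable* if some Turing machine evaluates it. The machine may depend on the problem in any way.

The known solutions have the following consequence, which shows that three arms are needed for our examples.

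**Theorem 1.** *A rational problem with simple arms has a computable optimal strategy if the arms have independent parameters, or if there are two arms with a common parameter.*

*Proof.* For independent arms, label the parameter values of arm $j$ so that its rewards satisfy $r_{j0}\ge r_{j1}$, and let $\pi_j$ be its posterior probability of the value 1. By [5] and [8, Theorem 2], it is optimal to play an arm maximizing

$$G_j=\frac{r_{j1}\pi_j(1-\beta)+r_{j0}(1-\pi_j)L_j}{\pi_j(1-\beta)+(1-\pi_j)L_j}.$$

Here $L_j>0$ is a constant whose logarithm is a geometrically convergent series with computable terms. The sign of $G_i-G_j$ is that of a rational linear combination of $1,L_i,L_j,L_iL_j$. Supply the machine with a basis for the rational linear relations among these four numbers, for each pair $i,j$. It can then recognize zero, and can find any other sign by approximation.

Now take two arms with a common parameter. If one has at least as large a reward under both hypotheses, always play it. Otherwise regard values as homogeneous functions of unnormalized probabilities $(v_0,v_1)$, and label the arms so that the immediate advantage $D_1$ of arm 1 increases in $v_1$ and decreases in $v_0$. The operators $S_j\phi(v_0,v_1)=\sum_x\phi(v_0P_j(x),v_1Q_j(x))$ commute and fix linear functions. As in [4], the advantage of starting with arm 1 when $n$ stages remain therefore satisfies

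$$D_{n+1}=(1-\beta)D_1+\beta S_1D_n^+-\beta S_2D_n^- .$$

By induction each $D_n$ has the monotonicity of $D_1$, so $D=\lim D_n$ is nondecreasing in $\pi$. If $D$ has a rational zero, use it as the threshold. If not, the sign of $D$ at each rational $\pi$ can be found by approximation. ∎

## 2. Recurrences That Compute

This section constructs a scalar recurrence $y_n=(\sum_k w_ky_{n-k})^+$, with finitely many lags of both signs, in which one specified term reveals the outcome of an arbitrarily long computation. Section 3 realizes it as an optimality equation.

Fix disjoint recursively enumerable sets $E_1,E_2$ of nonnegative integers. There is a counter machine [13] which, started with $m$ in its first counter and zero in the others, reaches the instruction "halt $i$" if and only if $m\in E_i$. Every other instruction adds one to a counter, subtracts one from a counter known to be positive, or branches according to whether a counter is zero. We regard a halt instruction as repeating forever. Positive parts of vectors are taken coordinatewise.

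**Lemma 1.** *There are rational $N\times N$ matrices $F$ and $B$, with zero diagonals and with rows $1,2,3,4,N$ of $B$ equal to zero, that have the following property. Suppose that*

$$0<\kappa\le\tfrac12,\qquad a_1,a_2,a_3\in[0.3,1],\qquad \tfrac23\,2^{-m}\le 8a_4/a_1\le 2^{-m}.$$

*Then there are vectors $u(t)\in[0,3]^N$, each with at least three coordinates not less than $0.3$, such that $u(0)=(a_1,a_2,a_3,a_4,0,\dots,0)$ and*

$$u(t)=\bigl[Fu(t-1)+\kappa Bu(t+1)\bigr]^+,\qquad t\ge1 .$$

*Moreover $(Fu(1))_N$ is negative if $m\in E_1$, positive if $m\in E_2$, and zero otherwise.*

*Proof.* Represent the current instruction by indicators $e_\ell\in\{0,1\}$. Represent the value $c$ of counter $j$ by any number $v_j\in[\frac23 2^{-c},2^{-c}]$. Adding one halves $v_j$, and subtracting one doubles it. The indicator that the counter is zero is

$$\zeta_j=(6v_j-3)^+-(6v_j-4)^+ .$$

One step of the machine uses three groups of coordinates.

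* Group I holds the $e_\ell$, the $v_j$, and three copies of the constant 1.
* Group II holds a copy of group I and the numbers $(6v_j-3)^+$ and $(6v_j-4)^+$.
* Group III holds a copy of group I and the products $e_\ell v_j=(e_\ell+v_j-1)^+$ and $e_\ell\zeta_j=(e_\ell+\zeta_j-1)^+$.

Because the constant is a coordinate, each of groups II and III is the positive part of a linear function of the preceding group. The next configuration is a linear function of group III. Indeed, the new counter codes are

$$v_j+\sum_{\ell\text{ subtracts from }j}e_\ell v_j-\frac12\sum_{\ell\text{ adds to }j}e_\ell v_j ,$$

and each new instruction indicator is a sum of terms of the forms $e_\ell$, $e_\ell\zeta_j$ and $e_\ell-e_\ell\zeta_j$. Put these three linear maps into $F$.

Coordinates $1,\dots,4$ are separate from these groups and receive no input. Let $F$ also map them into group I, assigning $a_1$ to the constants, to the starting instruction and to each $v_j$ with $j>1$, and assigning $8a_4$ to $v_1$. At times $1,2,3,4,\dots$ the groups I, II, III, I, $\dots$ are then active in turn, the other two groups being zero. By homogeneity the active group carries the computation on input $m$, multiplied by $a_1$.

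Let $e^{(i)}(t)$ be the coordinate of group I belonging to "halt $i$". For $i=1,2$ add two coordinates, governed by

$$d_i(t)=e^{(i)}(t-1)+\kappa d_i'(t+1),\qquad d_i'(t)=e^{(i)}(t-1)+\kappa d_i(t+1).$$

These equations contain the only nonzero entries of $B$. For $t\ge1$ they are solved by

$$d_i(t)=d_i'(t)=\sum_{r\ge0}\kappa^re^{(i)}(t-1+r)\in[0,2].$$

Thus $d_i(1)>0$ exactly when $m\in E_i$. Finally add the coordinate $u_N(t)=[d_2(t-1)-d_1(t-1)]^+$. ∎

We next lay out the vectors $u(t)$ in successive blocks of one sequence. Put

$$p_i=4^i\quad(1\le i\le N),\qquad h=4^N,\qquad H=20h,\qquad n_0=2H+2h .$$

Coordinate $i$ of $u(t)$ will occupy place $n_0+tH+p_i$. Let $\Delta\subset(-h,h)$ be the set of differences $p_i-p_j$. A sum of at most three powers of 4 determines its terms, so each nonzero element of $\Delta$ has a unique representation. Also,

$$\text{if }q\notin\{p_1,\dots,p_N\},\text{ then }q-p_c\in\Delta\text{ for at most two indices }c. \tag{1}$$

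To see this, let $q=p_c+p_i-p_j=p_{c'}+p_{i'}-p_{j'}$. Then $j\notin\{c,i\}$, and the multisets $\{c,i,j'\}$ and $\{c',i',j\}$ agree. Hence $j=j'$ and $c'\in\{c,i\}$.

For rational $\varepsilon\in(0,1)$, the weights will be

$$w_k=\varepsilon f(k-H)+\varepsilon^3s(k-2H)+\varepsilon\, b(k+H). \tag{2}$$

The three terms respectively advance the computation, start it, and carry its outcome backward. They are defined as follows.

*The sequence $f$.* Let $\|F\|=\sum|F_{ij}|$ and $K=30\|F\|+4$. Set $f(p_i-p_j)=F_{ij}$. Set $f(q)=-K$ for all other $|q|\le6h$, and $f(q)=0$ for $|q|>6h$.

*The sequence $s$.* Let $\psi$ be continuous on $(0,\infty)$ and linear on each interval $[2^{n-1},2^n]$, with

$$\psi(2^n)=\begin{cases}1,&n-n_0\in\{p_1,p_2,p_3\},\\ 1/4,&n-n_0=p_4,\\ -1,&\text{for all other }n\le n_0+2h,\\ 0,&n>n_0+2h.\end{cases}$$

This function has finitely many corners and vanishes for large arguments. It can therefore be written as

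$$\psi(z)=\sum_q s(q)\,(1-z2^{-2H-q})^+ ,$$

where $s$ is rational, is supported in $[2h,4h+1]$, and has $s(4h+1)=-2$.

*The sequence $b$.* Set $b(p_i-p_j)=B_{ij}$ and $b(-3h)=-1$. Choose $b(-2h)$ and $b(-2h-1)$ so that

$$\sum_kw_k=\sum_kw_k2^{-k}=0, \tag{3}$$

and set $b=0$ elsewhere. Equations (3) form a nonsingular system for these two entries. Its solution is rational and is bounded uniformly in $\varepsilon$. Nothing else in $f$, $s$ or $b$ depends on $\varepsilon$.

The input $m$ enters through the terms $y_n$ with $n\le0$. Let $\eta=(100\sum|s(q)|)^{-1}$, and suppose that for some $\xi\in[0.85,0.95]$,

$$|y_n-(1-\xi2^n)|\le\eta,\qquad n\le0. \tag{4}$$

In particular these terms lie in $[0.04,1.01]$. Define

$$\sigma_n=\sum_{k\ge n}s(k-2H)\,y_{n-k}\quad(n\ge1),\qquad a_i=\sigma_{n_0+p_i}\quad(1\le i\le4),\qquad \rho=\frac{8a_4}{a_1}.$$

By (4), $\sigma_n$ is within $0.01$ of

$$\psi(\xi2^n)=(1-\alpha)\psi(2^n)+\alpha\psi(2^{n-1}),\qquad \alpha=2-2\xi\in[0.1,0.3].$$

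Consequently

$$a_1,a_2,a_3\in[0.39,0.81],\qquad \Bigl|a_4-\frac{1-5\alpha}4\Bigr|\le0.01, \tag{5}$$

and

$$\sigma_n\le-0.09\quad\text{at all other }n\text{ with }1\le n\le n_0+2h+1. \tag{6}$$

For larger $n$, $\sigma_n=0$. Put $n^*=n_0+2H+p_N$.

**Lemma 2.** *There is an $\varepsilon_0>0$ such that the following holds for $\varepsilon<\varepsilon_0$, for all $\xi\in[0.85,0.95]$ and all $m\ge0$. Let $(y_n)_{n\in\mathbf Z}$ be a bounded sequence satisfying* (4) *and*

$$y_n=\Bigl(\sum_kw_ky_{n-k}\Bigr)^+,\qquad n\ge1. \tag{7}$$

*If $\frac23 2^{-m}<\rho<2^{-m}$, then $\sum_kw_ky_{n^*-k}$ is negative for $m\in E_1$, positive for $m\in E_2$, and zero otherwise.*

*Proof.* For small $\varepsilon$ we have $\sum|w_k|<1$, so (7) has at most one bounded solution with given terms for $n\le0$. It suffices to exhibit one.

Take $u(t)$ from Lemma 1 with $\kappa=\varepsilon^2$, and let $u(t)=0$ for $t<0$. Keep the given $y_n$ for $n\le0$, set

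$$y_{n_0+tH+p_i}=\varepsilon^{3+t}u_i(t),\qquad t\ge0,\quad 1\le i\le N,$$

and set $y_n=0$ at all other $n\ge1$. Write $\Sigma_n=\sum_kw_ky_{n-k}$. Each $n\ge1$ has a unique representation $n=n_0+tH+q$ with $-10h\le q<10h$. The contribution to $\Sigma_n$ from terms of $y$ with positive index is $\varepsilon^{3+t}$ times

$$\sum_jf(q-p_j)u_j(t-1)+\varepsilon\sum_js(q-p_j)u_j(t-2)+\varepsilon^2\sum_jb(q-p_j)u_j(t+1). \tag{8}$$

Since $0\le u_j\le3$, all the estimates below are uniform in $t$, $m$, $\xi$ and the terms in (4).

Suppose first that $t\ge1$. Then $n$ exceeds every lag, so there is no other contribution. There are three cases.

If $q=p_i$, then (8) equals $(Fu(t-1)+\kappa Bu(t+1))_i$, and (7) follows from Lemma 1.

If $-5h\le q\le6h$ and $q$ is not one of the $p_i$, then (1) gives an index $c$ with $u_c(t-1)\ge0.3$ and $f(q-p_c)=-K$. The first sum in (8) is therefore at most $-0.3K+3\|F\|<-1$. The other terms are $O(\varepsilon)$, so $\Sigma_n<0$ for small $\varepsilon$, as required.

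For the remaining $q$, the last two sums vanish and the first has no positive term. Thus $\Sigma_n\le0$.

Now suppose that $t\le0$. Only the last sum in (8) can be nonzero. Its contribution to $\Sigma_n$ is $O(\varepsilon^4)$. It vanishes when $n>n_0+2h$, and also at the four places $n_0+p_1,\dots,n_0+p_4$, because the corresponding rows of $B$ are zero. The terms of $y$ with nonpositive index contribute

$$\varepsilon^3\sigma_n+\varepsilon\sum_{k\ge n}f(k-H)y_{n-k}.$$

The sum here is zero for $n>H+6h$. For $n\le H+6h$ it includes the lag $k=H+6h$, and so is at most $-0.04K+1.01\|F\|<0$. Hence $\Sigma_n=\varepsilon^3a_i>0$ at the four places just named. By (6), $\Sigma_n<0$ at every other $n\le n_0+2h+1$ when $\varepsilon$ is small. At the remaining places with $t\le0$ we have $\Sigma_n=0$.

This verifies (7). At $n^*$, formula (8) gives $\Sigma_{n^*}=\varepsilon^5(Fu(1))_N$, whose sign is given by Lemma 1. ∎

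## 3. Stopping Problems with Two Experiments

Our bandits have arms $0,1,2$, and their observations are positive rational numbers. They have the form

$$R(\theta,0)=0,\qquad R(\theta,1)=R(\theta,2)=2\theta-1,\qquad Q_j(x)=xP_j(x),\qquad P_0(1)=1, \tag{9}$$

where each $P_j$ has mean one. An observation is its own likelihood ratio, so observing $x$ multiplies the odds $z=\pi/(1-\pi)$ by $x$. No observation is conclusive. Arm 0 yields neither reward nor information, and plays the role of stopping.

For functions on $(0,\infty)$ define

$$T_j\phi(z)=\sum_xP_j(x)\phi(zx),\qquad W\phi(z)=\sum_kw_k\phi(z2^{-k}).$$

The $T_j$ fix affine functions, and by (3) $W$ annihilates them. The next lemma shows that the signed operator $W$ can be built into the difference between two experiments.

**Lemma 3.** *Let $\beta,\delta\in(0,1)$ be rational. For all sufficiently small rational $\varepsilon$ there are finitely supported rational distributions $P_1,P_2$, each with mean one, with positive mass at $\frac12$, $2$ and $3$, and with mass at least $1-2\delta$ at $1$, such that*

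$$I-\beta T_2=(I-W)(I-\beta T_1). \tag{10}$$

*Proof.* Let $Z$ be a sum of $M$ independent variables, each equal to $-1,0,1$ with probabilities $\frac14,\frac14,\frac12$. Let $J$ be independent of $Z$ and equal to $-1,0,1$ with probabilities $\frac38,\frac12,\frac18$. The distribution $\tilde P$ of $2^{-Z}3^J$ has mean one. Its support is

$$\mathcal S=\{2^k3^j:|k|\le M,\ |j|\le1\}.$$

Let $\gamma_k=P(Z=k)$. We claim that for some $M\ge3H$ and all $\varepsilon\in(0,1)$,

$$\sum_iw_i\gamma_{k-i}\le0\qquad\text{whenever }|k|>M. \tag{11}$$

For fixed $i\ge0$, the ratio $\gamma_{M-i}/\gamma_M$ is the coefficient of $v^i$ in $(1+v/2+v^2/2)^M$. It is a polynomial in $M$ of degree $i$ with positive leading coefficient. Hence $\gamma_{M-i}/\gamma_{M-i-1}\to0$ as $M\to\infty$. In the same way $\gamma_{-M+i}/\gamma_{-M+i+1}\to0$.

Consider one of the first two terms of (2), with its power of $\varepsilon$ removed. It is a sequence $c_i$ supported on $0<i\le d$, with $c_d\le-1$. The sum $\sum_ic_i\gamma_{k-i}$ vanishes for $k<-M$ and for $k>M+d$. For $M<k\le M+d$ it equals $(c_d+o(1))\gamma_{k-d}$, which is negative for large $M$. The third term of (2) is treated in the same way at the other end: it is supported on negative lags, its outermost entry is $-1$, and its entries are bounded uniformly in $\varepsilon$. This proves (11). Fix such an $M$.

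Let $\omega$ be the signed measure with mass $w_k$ at $2^{-k}$. Write $\iota$ for the unit mass at 1 and $*$ for multiplicative convolution. Define

$$P_1=(1-\delta)\iota+\delta\tilde P,$$

$$P_2=P_1+\beta^{-1}\omega*(\iota-\beta P_1)=P_1+(\beta^{-1}-1+\delta)\,\omega-\delta\,\omega*\tilde P .$$

Then (10) holds, and by (3) $P_2$ has total mass one and mean one. On the finite set $\mathcal S$, $P_1$ is positive and $P_2\to P_1$ as $\varepsilon\to0$. The support of $\omega$ lies in $\mathcal S$. Outside $\mathcal S$ we therefore have $P_2=-\delta\,\omega*\tilde P$, which is nonnegative by (11). ∎

We can now prove the main result.

**Theorem 2.** *Let $\beta\in(0,1)$ be rational, and let $E_1,E_2$ be disjoint recursively enumerable sets. There are a rational problem of the form* (9)*, with prior $1/2$ and discount factor $\beta$, and an algorithm producing for each $m\ge0$ a finite sequence $\mathbf x_m$ of observations, such that:*

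(i) *each $\mathbf x_m$ has positive probability under every optimal strategy;*

(ii) *the posterior probabilities $\pi_m$ after $\mathbf x_m$ are strictly decreasing in $m$;*

(iii) *the set of arms optimal at $\pi_m$ is $\{1\}$ if $m\in E_1$, is $\{2\}$ if $m\in E_2$, and is $\{1,2\}$ otherwise.*

*Proof.* Take $\delta=\eta(1-\beta)/4$, which does not depend on $\varepsilon$. Then choose $\varepsilon$ small enough for Lemmas 2 and 3, and use the distributions of Lemma 3 in (9).

Let $V(z)$ be $1+z$ times the optimal value at odds $z$. The function $V$ is a supremum of affine functions, so it is convex and continuous on $(0,\infty)$. By Bayes' theorem the optimality equation is

$$V=\max\{\beta V,\ z-1+\beta T_1V,\ z-1+\beta T_2V\}. \tag{12}$$

Comparison with playing one arm forever, and with knowing $\theta$, gives

$$\frac{(z-1)^+}{1-\beta}\le V(z)\le\frac z{1-\beta}. \tag{13}$$

Thus $V(z)>0$ for $z>1$, and also $V(1)\ge\beta P_1(2)V(2)>0$. So arm 0 is not optimal at any $z\ge1$.

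Let

$$y=(I-\beta T_1)V-(z-1)$$

be the loss from starting with arm 1. By (12) and (13), $0\le y\le1/(1-\beta)$. Since $W$ annihilates affine functions, (10) shows that the loss from starting with arm 2 is $y-Wy$. For $z\ge1$ the smaller of the two losses is zero, and therefore

$$y(z)=(Wy(z))^+,\qquad z\ge1. \tag{14}$$

At such a point the set of optimal arms is $\{1\}$, $\{2\}$ or $\{1,2\}$ according as $Wy(z)$ is negative, positive or zero.

Next consider $z\le1$. By (13), $z/(1-\beta)-V(z)$ lies in $[0,1/(1-\beta)]$ for all $z>0$. Since $T_j$ fixes affine functions and $P_j(1)\ge1-2\delta$,

$$|T_jV-V|\le\frac{2\delta}{1-\beta}=\frac\eta2 .$$

Subtracting $\beta V$ from (12) now gives $0\le(1-\beta)V(z)\le\eta/2$ for $z\le1$. Hence

$$|y(z)-(1-z)|=|(1-\beta)V(z)+\beta(V-T_1V)(z)|\le\eta,\qquad z\le1. \tag{15}$$

By (14) and (15), for each $\xi\in[0.85,0.95]$ the bounded sequence $y_n=y(\xi2^n)$ satisfies (4) and (7). The corresponding number $\rho=\rho(\xi)$ is formed from finitely many values of $V$, and its denominator is at least $0.39$. It is thus continuous in $\xi$, and can be computed to any accuracy at rational $\xi$. By (5), $\rho(0.85)<0$ and $\rho(0.95)>1$.

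Put $\xi_{-1}=0.95$ and define $\xi_m$ recursively as follows. By the intermediate value theorem the open set

$$\{\xi\in(0.85,\xi_{m-1}):\ \tfrac23 2^{-m}<\rho(\xi)<2^{-m}\}$$

is nonempty. The numbers $2^i3^j$, with integers $i$ and $j\ge0$, are dense in $(0,\infty)$, so the set contains one of them. Search through these numbers while increasing the accuracy of the calculation of $\rho$, and let $\xi_m$ be the first for which the strict inequalities are verified. The search terminates.

Let $z_m=\xi_m2^{n^*}$ and $\pi_m=z_m/(1+z_m)$. The $\pi_m$ decrease strictly. Lemma 2 gives the sign of $Wy(z_m)$, and with it the sets of optimal arms in (iii).

Finally write $z_m=2^i3^j$ with $j\ge0$. Let $\mathbf x_m$ consist of $j$ threes, followed by $i$ twos if $i\ge0$, or by $|i|$ halves if $i<0$. Along this sequence the odds go from 1 to $z_m>1$ without falling below 1. By induction on its length, an optimal strategy uses only arms 1 and 2 along it, and under either arm the next observation has positive probability. This proves (i) and (ii). ∎

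**Corollary 1.** *For each rational $\beta\in(0,1)$ there is a rational problem of the form* (9)*, with prior $1/2$, in which no optimal strategy is computable. In this problem the set of rational $\pi$ at which arm 1 is optimal is undecidable, and no strategy that selects arms from a partition of the posterior probabilities into finitely many intervals is optimal.*

*Proof.* There are disjoint recursively enumerable sets $E_1,E_2$ such that no decidable set contains $E_1$ and is disjoint from $E_2$ (Kleene [10]). Apply Theorem 2 to them. For any optimal strategy, the set of $m$ for which it plays arm 1 after $\mathbf x_m$ contains $E_1$ and is disjoint from $E_2$. The same is true of the set of $m$ for which arm 1 is optimal at $\pi_m$. Neither set can be decidable.

Both $E_1$ and $E_2$ are infinite, since otherwise a decidable set would separate them. Each of arms 1 and 2 is therefore uniquely optimal at infinitely many terms of the decreasing sequence $\pi_m$. ∎

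**Corollary 2.** *The problem in Corollary 1 can be chosen so that one algorithm, given access to any optimal strategy for it, finds an optimal action at any rational belief in any finite discounted partially observed Markov decision problem with rational data.*

*Proof.* Use the odd integers to code the quadruples consisting of such a decision problem, a rational belief, and two actions. Put a code in $E_1$ if starting with the first action has strictly greater optimal value than starting with the second, and in $E_2$ if the reverse holds. These conditions are recursively enumerable, because both values can be computed to any accuracy. Use the even integers for a copy of the sets in Corollary 1.

For an odd code $m$, the arm played after $\mathbf x_m$ by any optimal strategy names an action that is at least as good as the other. Finitely many such comparisons produce an optimal action. ∎

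Some variations deserve comment. Randomization does not help. If an optimal randomized strategy had computable probabilities, selecting at each stage an arm of positive probability would give a computable optimal strategy. Nor is the difficulty confined to ties. When the optimal arm is unique it can be found by approximation, but in the problem of Corollary 1 no algorithm does so within a computable time bound. Otherwise, cutting the algorithm off at that bound would separate $E_1$ from $E_2$.

Corollary 1 also applies to an undiscounted testing problem. The function $U=z/(1-\beta)-V$ satisfies

$$U=\min\Bigl\{\frac z{1-\beta},\ 1+\beta T_1U,\ 1+\beta T_2U\Bigr\},$$

and by contraction it is the only solution with $U/z$ bounded. Following Keener [8], replace discounting by a probability $1-\beta$ that an observation reveals $\theta$. This is then the optimality equation for a test in which each observation costs 1 when $\theta=0$, and stopping costs $1/(1-\beta)$ when $\theta=1$. With one experiment it is the problem solved explicitly by Lorden [11, Lemma 1]. With a choice between our two experiments, it has no computable Bayes procedure.

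The construction has limits. Strategies within any prescribed positive distance of the optimal value are computable by truncation. We have not settled whether comparing the optimal value with a given rational number is decidable. The sample spaces are large, so nothing follows for Bernoulli arms. The equality of the rewards of arms 1 and 2 is used to keep both arms in contention at arbitrarily large odds. By continuity, any finite number of the changes of optimal arm survives a small perturbation of the rewards. We do not know whether noncomputability can occur when the best arm under each hypothesis is unique.
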